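\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\oX}{\overline{X}}

\begin{document}

\title[Accumulation points of a Jacobi-type method]{Accumulation points of a Jacobi-type tensor diagonalization method: a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 65F25, 65F99}
\keywords{Jacobi-type methods, convergence, tensor diagonalization, coordinate ascent}

\begin{abstract}
A theorem of Begovi\'c Kova\v{c} asserts that all accumulation points of a cyclic Jacobi-type method for approximate tensor diagonalization are stationary. We show that, with exactly maximizing rotation angles, $\pm\pi/2$ included, the assertion fails for an explicit $6\times6\times6$ tensor. We give a short proof of a corrected theorem. For the unchanged method, an accumulation point is stationary if the angle formula does not degenerate to $0/0$ there, or if the steps tend to zero. If the pivot threshold is kept above an arbitrarily small fixed fraction of the full gradient norm, every accumulation point is stationary, for every tensor. One trigonometric identity and one limit argument cover all three cases.
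\end{abstract}

\maketitle

\section{Introduction}

Every matrix can be diagonalized by orthogonal transformations, but most tensors cannot. For $\calA\in\RR^{n\times n\times n}$, a substitute for the singular value decomposition is a factorization
\begin{equation}\label{decomp}
\calA=\calS\times_1U\times_2V\times_3W
\end{equation}
with orthogonal $U,V,W$, in which the diagonal of $\calS$ has the largest possible norm.

Moravitz Martin and Van Loan~\cite{MMVL08} approached this problem with plane rotations. For a related problem on symmetric tensors, Ishteva, Absil and Van Dooren~\cite{IAVD13} proved that accumulation points are stationary if each rotation is applied along a direction that carries a fixed share of the gradient. Li, Usevich and Comon~\cite{LUC18} extended that analysis to symmetric diagonalization. Begovi\'c Kova\v{c}~\cite{BK23} proposed a method for~\eqref{decomp} that applies such a test in each mode separately. The main result there, \cite[Theorem~3.1]{BK23}, says that all accumulation points are stationary. Its proof uses a Taylor estimate and local constants for each of the three modes. The same scheme is followed for trace maximization in~\cite{BKP24}, and the theorem is invoked for the implementation in~\cite{HBKI26}. We know of no other proof.

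Our aim is a simpler proof. However, the theorem cannot be proved in the form in which it is printed, because in that form it is false. The proof of \cite[Lemma~3.4]{BK23} uses the pivot inequality for the \emph{current} pair in a mode with nonzero gradient, while \cite[Lemma~3.2]{BK23} only supplies \emph{some} pair that satisfies it. Before the turn of that pair comes, a large rotation with a tiny gain in another mode can carry the iterate away. We give an example in which this happens in every cycle. It relies on the rule of~\cite{BK23} that each angle is an exact maximizer, also when the maximizer is $\pm\pi/2$; see Remark~\ref{rem:conventions}.

What we prove is the conclusion of \cite[Theorem~3.1]{BK23}, for all cyclic strategies and the whole range of the pivot parameter, under any one of three provisos. The first is an arbitrarily small safeguard in the pivot test, and then nothing is assumed about the tensor or the iterates. The other two leave the method unchanged: the accumulation point is nondegenerate, or the steps tend to zero. The proof is self-contained, treats all modes at once, and needs no Taylor remainders or local constants.

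The ingredients have precedents. The bound~\eqref{largest} on the largest derivative is, in non-strict form, that of \cite[Lemma~5.2]{IAVD13} and \cite[Lemma~3.1]{LUC18}. An exact formula for the gain is used, for symmetric tensors, in \cite[Lemma~5.9]{LUC18}. Carrying an accumulation point through a cycle is the classical argument for coordinate descent with unique minimizers \cite[Proposition~2.7.1]{Bertsekas}. The safeguard is in essence the rule of~\cite{IAVD13} on a product of groups; for a multiblock gradient-based Jacobi method see Sheng, Li and Ni~\cite{SLN23}. The example is in the spirit of Powell's cycling examples~\cite{Powell73} and of the failure of the cyclic Jacobi eigenvalue method with unrestricted angles~\cite{FH60}.

Section~\ref{sec:agm} sets up the method, Section~\ref{sec:cvg} contains the corrected theorem and its proof, and Section~\ref{sec:example} gives the counterexample.

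\section{Orthogonal tensor decomposition}\label{sec:agm}

\subsection{Preliminaries and notation}

Let $n\geq2$, let $O_n$ be the orthogonal group, and let $e_1,\dots,e_n$ be the standard basis of $\RR^n$. The product $\times_m$ applies a matrix to the $m$th index of a tensor. We write $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm. Everything below remains valid with $\|\cdot\|_F$ in place of $\|\cdot\|_2$. For $i<j$, the plane rotation $R(i,j,\phi)$ is the identity matrix with columns $i$ and $j$ replaced by $e_i\cos\phi+e_j\sin\phi$ and $e_j\cos\phi-e_i\sin\phi$.

\subsection{Problem description}

For $X=(U,V,W)\in O_n^3$, the core tensor in~\eqref{decomp} is $\calS=(s_{ijk})=\calA\times_1U^T\times_2V^T\times_3W^T$. The function to be maximized is
$$f(X)=\sum_{i=1}^n s_{iii}^2,\qquad 0\leq f\leq\|\calA\|_F^2.$$
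For $Q\in\{U,V,W\}$, let $\nabla_Qf$ be the Riemannian gradient with respect to the factor $Q$, and put $\|\nabla f\|=\max_Q\|\nabla_Qf\|_2$. A point is \emph{stationary} if $\|\nabla f\|$ vanishes there.

\subsection{Jacobi-type algorithm}

A \emph{direction} $\alpha=(Q,i,j)$ consists of a mode $Q\in\{U,V,W\}$ and a pivot pair $i<j$. Let $X(\alpha,\phi)$ be obtained from $X$ by replacing the factor $Q$ with $QR(i,j,\phi)$, and set
$$h_\alpha(X,\phi)=f(X(\alpha,\phi)),\qquad d_\alpha(X)=\frac{\partial h_\alpha}{\partial\phi}(X,0).$$
The rotation changes only two diagonal entries of $\calS$, so that
\begin{equation}\label{h}
h_\alpha(X,\phi)=\mathrm{const}+(s_{iii}\cos\phi+x\sin\phi)^2+(s_{jjj}\cos\phi-y\sin\phi)^2,
\end{equation}
where $(x,y)$ is $(s_{jii},s_{ijj})$, $(s_{iji},s_{jij})$, $(s_{iij},s_{jji})$ for $Q=U,V,W$, respectively. In~\cite{BK23} the maximizing angle is the better of the two solutions of
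\begin{equation}\label{tan}
\tan2\phi=\frac{2(s_{iii}x-s_{jjj}y)}{s_{iii}^2+s_{jjj}^2-x^2-y^2}.
\end{equation}
This quotient is $0/0$ exactly when $h_\alpha(X,\cdot)$ is constant, and then no rotation is made.

A \emph{cyclic strategy} runs repeatedly through all pivot pairs in a fixed order, and visits the modes $U,V,W$ for each pair. This gives a periodic sequence $\alpha_0,\alpha_1,\dots$ in which every direction occurs once per cycle.

\begin{Algorithm}\label{agm}
Fix a cyclic strategy, $X_0\in O_n^3$, $0<\eta\leq2/n$ and $0\leq\theta\leq1$. For $t=0,1,2,\dots$, check the pivot condition
\begin{equation}\label{test}
|d_\alpha(X)|\geq\eta\max\bigl\{\|\nabla_Qf(X)\|_2,\ \theta\|\nabla f(X)\|\bigr\}
\end{equation}
for $X=X_t$ and $\alpha=\alpha_t=(Q,i,j)$. If it fails, or if $h_\alpha(X_t,\cdot)$ is constant, put $\phi_t=0$. Otherwise let $\phi_t\in[-\pi/2,\pi/2]$ maximize $h_\alpha(X_t,\cdot)$. Set $X_{t+1}=X_t(\alpha_t,\phi_t)$.
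\end{Algorithm}

For $\theta=0$ and $X_0=(I,I,I)$ this is \cite[Algorithm~2.1]{BK23}, whose iterates are $(U_k,V_k,W_k)=X_{3k}$. A positive $\theta$ is the safeguard mentioned in the introduction.

\section{Convergence results}\label{sec:cvg}

\subsection{Gradient of the objective function}

The matrices $Q(e_je_i^T-e_ie_j^T)$, $i<j$, form an orthogonal basis of the tangent space of $O_n$ at $Q$. Each has squared Frobenius norm $2$, and its inner product with $\nabla_Qf$ is $d_{(Q,i,j)}$. Hence
\begin{equation}\label{grad}
\|\nabla_Qf\|_2^2\leq\|\nabla_Qf\|_F^2=\frac12\sum_{i<j}d_{(Q,i,j)}^2.
\end{equation}
The sum has fewer than $n^2/2$ terms. Therefore, at a nonstationary point,
\begin{equation}\label{largest}
\max_\alpha|d_\alpha|>\frac2n\|\nabla f\|\geq\eta\|\nabla f\|.
\end{equation}

\subsection{Convergence theorem}

Call $X$ \emph{degenerate} if there is a direction $\alpha=(Q,i,j)$ such that $\nabla_Qf(X)=0$ and $h_\alpha(X,\cdot)$ is constant. In particular, $X$ is nondegenerate if none of the quotients~\eqref{tan} is $0/0$ at $X$.

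\begin{Theorem}\label{tm:cvg}
An accumulation point $\oX$ of the sequence $(X_t)$ generated by Algorithm~\ref{agm} is stationary in each of the following cases:
\begin{itemize}
\item[(i)] $\theta>0$;
\item[(ii)] $\oX$ is nondegenerate;
\item[(iii)] $X_{t+1}-X_t\to0$, as happens when the iterates converge.
\end{itemize}
\end{Theorem}

The idea is that the iterates, once close to a nonstationary $\oX$, stay close for a whole cycle, and so must meet the direction with the largest derivative. We need one lemma. Let
$$r_\alpha(X)=\max_\phi h_\alpha(X,\phi)-\min_\phi h_\alpha(X,\phi).$$
This is a continuous function of $X$ with values in $[0,\|\calA\|_F^2]$.

\begin{Lemma}\label{lm:gain}
If~\eqref{test} holds at step $t$, and $\alpha=\alpha_t$, then the gain $\Delta_t=f(X_{t+1})-f(X_t)$ satisfies
$$\Delta_t=r_\alpha(X_t)\sin^2\phi_t,\qquad d_\alpha(X_t)^2\leq4\|\calA\|_F^2\,\Delta_t.$$
\end{Lemma}

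\begin{proof}
By~\eqref{h}, $h_\alpha(X_t,\phi)$ is a linear combination of $1$, $\cos2\phi$ and $\sin2\phi$. It is maximal at $\phi_t$, so with $r=r_\alpha(X_t)$,
$$h_\alpha(X_t,\phi)=f(X_{t+1})-r\sin^2(\phi-\phi_t).$$
At $\phi=0$ this gives $\Delta_t=r\sin^2\phi_t$ and $d_\alpha(X_t)^2=r^2\sin^22\phi_t\leq4r\Delta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:cvg}]
The sequence $f(X_t)$ is nondecreasing and bounded, so $\Delta_t\to0$. Suppose that $\oX$ is not stationary. Call a direction $\alpha=(Q,i,j)$ \emph{recurrent} if $X_t\to\oX$ along an infinite set $K$ of steps with $\alpha_t=\alpha$. There are finitely many directions, so at least one is recurrent. If~\eqref{test} holds for all large $t\in K$, then $d_\alpha(X_t)\to0$ along $K$ by Lemma~\ref{lm:gain}, and passing to the limit in~\eqref{test} yields
\begin{equation}\label{limit}
d_\alpha(\oX)=0,\qquad\nabla_Qf(\oX)=0,\qquad\theta=0.
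\end{equation}

We claim that the direction following a recurrent $\alpha$ is recurrent. If~\eqref{test} fails for infinitely many $t\in K$, this is clear, since $X_{t+1}=X_t$ for those $t$. Otherwise~\eqref{limit} holds, which excludes case~(i). In case~(ii) it gives $r_\alpha(\oX)>0$, so $\sin^2\phi_t=\Delta_t/r_\alpha(X_t)\to0$ and $X_{t+1}\to\oX$ along $K$. In case~(iii) the last conclusion holds by assumption. This proves the claim.

Thus every direction is recurrent. Take the one with the largest $|d_\alpha(\oX)|$. By~\eqref{largest}, $d_\alpha(\oX)\neq0$ and~\eqref{test} holds strictly at $\oX$. By continuity it holds for all large $t\in K$, which contradicts~\eqref{limit}.
\end{proof}

The number of modes played no role, so the same proof applies to tensors of any order.

\section{A counterexample}\label{sec:example}

We now show that the provisos in Theorem~\ref{tm:cvg} cannot simply be deleted. The \emph{row-wise} strategy takes the pairs in the order $(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$.

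\begin{Theorem}\label{tm:example}
There is a tensor $\calA\in\RR^{6\times6\times6}$ such that, for every $0<\eta\leq1/3$, the iterates $X_{3k}$ of Algorithm~\ref{agm} with $\theta=0$, $X_0=(I,I,I)$ and the row-wise strategy have a nonstationary accumulation point.
\end{Theorem}

\begin{proof}
The algorithm depends only on the current core tensor. Running it on a tensor $\calT$ from $(I,V_0,W_0)$ is therefore equivalent to running it on $\calA=\calT\times_2V_0^T\times_3W_0^T$ from $(I,I,I)$. We take $\calT$ with the slices $T_i=\calT(i,:,:)$ given by $T_1=T_4=T_6=0$ and
\begin{gather*}
T_2=e_1e_1^T+e_2e_2^T+e_4e_4^T+e_6e_1^T,\\
T_3=e_3e_3^T+\tfrac14e_2e_4^T,\qquad T_5=e_5e_5^T+\tfrac14e_1e_6^T.
\end{gather*}

\emph{The iterates.} All iterates will have the following form. The matrix $U$ is a signed permutation matrix that fixes $e_3,e_5,e_6$, and $m\in\{1,2,4\}$ denotes the index with $Ue_m=\pm e_2$. Further,
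$$V=R(1,5,-\psi_1)R(2,3,-\psi_2),\qquad W=R(3,4,\psi_4)R(5,6,\psi_6),$$
where $\psi_l=\arctan\tau_l$ and $0\leq\tau_l\leq\frac12$. Put $c_l=\cos\psi_l$. The core tensor has three nonzero slices $S_i=\calS(i,:,:)$. The slice $S_3=V^TT_3W$ is supported in $\{2,3\}\times\{3,4\}$, the slice $S_5=V^TT_5W$ is supported in $\{1,5\}\times\{5,6\}$, and $S_m=\pm V^TT_2W$, where
\begin{equation}\label{slice}
V^TT_2W=(c_1e_1+c_1\tau_1e_5+e_6)e_1^T+c_2(e_2+\tau_2e_3)e_2^T+c_4e_4(e_4+\tau_4e_3)^T.
\end{equation}
With $g(a,b)=\cos a\cos b+\frac14\sin a\sin b$ we have, for arbitrary angles $\psi_l$,
\begin{equation}\label{fexample}
f=\cos^2\psi_m+g(\psi_2,\psi_4)^2+g(\psi_1,\psi_6)^2.
\end{equation}

\emph{The possible moves.} If $x=y=0$ in~\eqref{h}, then $d_\alpha=0$ and the step changes nothing. By the description of the slices, this is so for all directions except the following.

\begin{itemize}
\item[(a)] Mode $U$ and a pair $\{m,l\}$ with $l\in\{1,2,4\}\setminus\{m\}$. Here
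$$h_\alpha=\mathrm{const}+c_m^2\cos^2\phi+c_l^2\sin^2\phi,$$
so again $d_\alpha=0$. Thus $\nabla_Uf=0$, and~\eqref{test} always holds in mode $U$. If $\tau_l<\tau_m$, the maximizing angle is $\pm\pi/2$, and the step replaces $m$ by $l$.

\item[(b)] The directions $(V,1,5)$, $(V,2,3)$, $(W,3,4)$, $(W,5,6)$. They change $\psi_l$ for $l=1,2,4,6$, respectively. Let $l'=6,4,2,1$ be the index paired with $l$ in~\eqref{fexample}. If $l\neq m$, then by~\eqref{fexample} the maximizing rotation replaces $\tau_l$ by $\tau_{l'}/4$, and
\begin{equation}\label{dexample}
|d_\alpha|=2\kappa\,\bigl|\tau_l-\tfrac14\tau_{l'}\bigr|,\qquad
\kappa=\frac{1+\tau_l\tau_{l'}/4}{(1+\tau_l^2)(1+\tau_{l'}^2)}\in[\tfrac12,1].
\end{equation}

\item[(c)] The direction $(V,1,6)$, but only while $m=1$.
\end{itemize}

\emph{One cycle.} Suppose that a cycle starts with
\begin{equation}\label{start}
m=2,\qquad(\tau_2,\tau_1,\tau_4,\tau_6)=(\varepsilon,\varepsilon/2,\varepsilon/4,\varepsilon/8),\qquad0<\varepsilon\leq\tfrac12.
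\end{equation}
The table lists, in order, all steps of the cycle that fall under (a) or~(b). Case~(c) does not occur, since $m=4$ when the pair $(1,6)$ is visited. For steps of type~(b), the last two columns give $|\tau_l-\tau_{l'}/4|$ just before the step, for the current direction and for the other type~(b) direction of the same mode.
$$\begin{array}{c|c|l|c|c}
\text{direction}&m\text{ before}&\text{result}&\text{current}&\text{other}\\\hline
(U,1,2)&2&m=1&&\\
(U,1,4)&1&m=4&&\\
(V,1,5)&4&\tau_1=\varepsilon/32&15\varepsilon/32&15\varepsilon/16\\
(V,2,3)&4&\tau_2=\varepsilon/16&15\varepsilon/16&0\\
(U,2,4)&4&m=2&&\\
(W,3,4)&2&\tau_4=\varepsilon/64&15\varepsilon/64&15\varepsilon/128\\
(W,5,6)&2&\tau_6=\varepsilon/128&15\varepsilon/128&0
\end{array}$$
We must check that the four steps of type~(b) pass the test. At each of them, \eqref{dexample} applies to both the current derivative $d$ and the other one, $d'$, and all remaining derivatives of that mode vanish. The table gives $|d'|\leq4|d|$. By~\eqref{grad}, $\|\nabla_Qf\|_2^2\leq\frac{17}{2}d^2\leq9d^2$, so~\eqref{test} holds for every $\eta\leq1/3$.

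\emph{The limit.} The cycle ends in the state~\eqref{start} with $\varepsilon/16$ in place of $\varepsilon$. Start with $U=I$ and $\varepsilon=\frac12$. Then the factors $V$ and $W$ tend to $I$. In every cycle, the iterate reached after the three steps with the pair $(1,2)$ has $m=1$. Since $U$ takes finitely many values, these iterates have an accumulation point $\oX=(\overline U,I,I)$ with $m=1$. There $s_{111}=s_{161}=\pm1$ by~\eqref{slice}, and $S_6=0$. Hence $d_{(V,1,6)}(\oX)=2$ by~\eqref{h}, and $\oX$ is not stationary.
\end{proof}

\begin{Remark}\label{rem:conventions}
In this example the pivot condition never suppresses a nonzero angle, and at most one factor changes per pivot pair. The iterates are therefore the same if the three tests of a pair are evaluated before its first rotation, if one successful test triggers all three rotations, or if the tests are dropped.

The example does use exact maximization. In the steps of type~(a), the numerator of~\eqref{tan} is zero and the denominator is negative, so $\phi=0$ is a minimizer and $\phi=\pm\pi/2$ is the maximizer. This is the angle that~\cite{BK23} prescribes and that its proof assumes. In the formulas for $\tan\phi$ given there, it is the limiting root $t_2=\infty$. One could instead skip every rotation with $d_\alpha=0$. Theorem~\ref{tm:cvg} holds for that variant with the same proof, counting such steps as failed tests. We have not determined whether the variant needs the provisos.
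\end{Remark}

\end{document}
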